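# Limits of Sensor-Location Privacy in Bearing-Only Tracking by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well bearing sensors can hide their positions while tracking a planar target by dynamic average consensus. Each of $n$ sensors may submit any fixed function of its position, a secret key and its noise-free bearing, continuous in the bearing. The sensors are independent, their positions are not concentrated near lines, and the target sweeps a disc away from them. We prove that the network average alone, known to within $2^{-b}$, reveals at least $cb-Cn$ bits about the position of each sensor whose signal varies by a unit amount over the central part of the disc. If all sensors are of this kind and there are no keys, the total leakage is at least of order $b\min\{n,b\}$ for large $b$ and $2\le n\le 2^{b/2}$. The least-squares signals of George's finite-time tracker attain this order. In contrast, sensors on a known line that misses the disc admit an exact tracker whose average reveals only two numbers about the layout.

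## I. Introduction

We consider a sensor network that tracks a maneuvering target from bearings while keeping its own positions secret. In the algorithm of George [1], each sensor forms a six-dimensional signal from its position and bearing. A consensus filter delivers the exact average of these signals to every node in finite time, and the target position is computed from that average. No sensor is asked to publish its position, and [1] names privacy-preserving communication as a direction for further work.

Existing private versions of dynamic average consensus protect the individual signals while delivering their average [2]–[4]. A recent range-based localization scheme likewise uses zero-sum noise to release the summed normal equations without exposing the anchors [5]. On the negative side, there are reconstruction attacks on particular distributed solvers [6], numerical tests of location privacy for a given estimator [7], and information bounds for decentralized learning [8]. These works leave open whether the local signals can be redesigned so that their average locates the target but not the sensors. We know of no earlier lower bound that covers all such designs.

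This paper gives such a bound for fixed encoders that are continuous in the bearing. We assume independent sensors that are not concentrated near lines, and a target that sweeps a disc away from them. A sensor is called active if its signal varies by a unit amount over the central part of the disc. For an average known to $b$ bits, the results are as follows.

- Each active sensor loses at least $cb-Cn$ bits of its position, for any number of channels and any independent secret keys (Theorem 1).
- For active sensors without keys, the least possible total leakage is $\Theta(b\min\{n,b\})$ when $b$ is large and $2\le n\le2^{b/2}$. Re-encoding therefore improves on [1] by at most a constant factor (Theorem 2).
- For a common continuous keyless encoder, active on a compact path-connected deployment set, $k\le n$ chosen readings distinguish $2^{kb-Ck^2}$ layouts. No sweep is needed (Theorem 3).
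- The condition on lines is essential. On a known line that misses the disc, exact tracking is possible while revealing only the mean and variance of the positions (Theorem 4).

The exact case of our first lemma is classical. It describes the abelian relations of a web of pencils of lines, a special case of the converse of Abel's theorem [9], [10]. The operator in its proof is an analogue of the products of directional derivatives used for ridge functions [11], and is related to nonuniqueness in fan-beam tomography [12]. We prove a stable version with a single-exponential constant and turn it into a localization argument.

Section II fixes notation and Section III states the problem. Section IV proves the results, Section V gives two examples, and Section VI concludes.

## II. Preliminaries

Logarithms are to base two, and $I(\cdot\,;\cdot)$ denotes mutual information. Fix $R>2$ and define the planar sets
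$$\mathcal T=\{|p|\le1\},\qquad \mathcal T_0=\{|p|\le\tfrac14\},\qquad \Omega=\{2\le|s|\le R\}.$$
For a vector-valued function $g$, let $\|g\|=\max_{p\in\mathcal T}|g(p)|_\infty$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $R$ and on $\kappa,\alpha$ in Assumption 1 below.

A *fan* with center $s\in\Omega$ is a continuous real function of $(p-s)/|p-s|$. Given $s$, rotate the plane so that $s=(0,-d)$, and write
$$p=s+r(x,1),\qquad x\in J=[-\tfrac1{3d},\tfrac1{3d}],\qquad |r-d|\le\tfrac14 .$$
This trapezoid contains $\mathcal T_0$ and lies in $\mathcal T$. On it, a fan with center $s$ is a function $g(x)$.

If $y$ is the distributional derivative of a continuous function on $J$, define
$$[y]=\min\{\max\nolimits_J|e| : e'=y\}.$$
Thus $2[g']$ is the oscillation of $g$ on $J$, that is, its maximum minus its minimum. Let $|U|_1$ be the sum of the absolute values of the coefficients of a polynomial $U$. If $\deg U\le k$ and $k\ge1$, then
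$$[Uy]\le2|U|_1[y],\qquad [U]\le|U|_1\le C^k[U]. \tag{1}$$
The first inequality follows from $Ue'=(Ue-\int_0^xU'e)'$. The last is Chebyshev's bound on the coefficients of a polynomial bounded on an interval, applied to a primitive of $U$.

A *form* is a homogeneous polynomial $Q(v)$ in $v\in\mathbb R^2$. We identify it with $Q(x,1)$ when it multiplies a function of $x$. For a tuple $A$ of points of $\Omega$, put
$$Q_A(v)=\prod_{a\in A}\det(s-a,v).$$
For a unit vector $v$, $|Q_A(v)|$ is the product of the distances from the entries of $A$ to the line $s+\mathbb Rv$.

For an entry $a\ne s$, let $v_a=(s-a)/|s-a|$, $\lambda_a(v)=\det(v_a,v)$ and $Q_{A,a}=Q_A/\lambda_a$. We call $A$ *$\rho$-regular at $s$*, where $\rho>0$, if $s\notin A$ and every entry $a$ satisfies
$$|Q_{A,a}(v_a)|=|s-a|\prod_{a'\in A\setminus a}\operatorname{dist}(a',s+\mathbb Rv_a)\ge\rho. \tag{2}$$
The $v_a$ are then pairwise nonparallel, so every form $L$ of degree $|A|-1$ has the Lagrange expansion
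$$L=\sum_{a\in A}\frac{L(v_a)}{Q_{A,a}(v_a)}\,Q_{A,a}. \tag{3}$$
For a unit vector $v$, take $L=\langle v,\cdot\rangle^{|A|-1}$ and evaluate at $v$. This shows that $|Q_{A,a}(v)|\ge\rho/|A|$ for some $a$, and hence
$$\min_{a\in A}\operatorname{dist}(a,s+\mathbb Rv)\le 2R\,|A|\,|Q_A(v)|/\rho. \tag{4}$$

## III. Problem Formulation

Consider $n\ge2$ stationary sensors with layout $S=(s_1,\dots,s_n)\in\Omega^n$. For a target at $p\in\mathcal T$, sensor $i$ measures
$$u_i=\frac{p-s_i}{|p-s_i|}=(\cos\theta_i,\sin\theta_i).$$
With $h_i=(-\sin\theta_i,\cos\theta_i)^\top$, the signal used in [1] is
$$\phi_i=\big(\operatorname{vec}(h_ih_i^\top),\ h_ih_i^\top s_i\big). \tag{5}$$

We allow any Borel *encoders* $f_i(s,\omega,u)\in\mathbb R^m$ that are continuous in $u$. Here $m$ is arbitrary, and $\omega\in[0,1]$ is a secret key drawn once. The local signals and their average are
$$g_i(p)=f_i(s_i,\omega_i,u_i),\qquad F(p)=\frac1n\sum_{i=1}^ng_i(p).$$
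For example, a sensor may multiply (5) by a secret positive function of its bearing, which preserves exact tracking.

**Assumption 1.** The pairs $(s_i,\omega_i)$ are independent. There are $\kappa>0$ and $\alpha\in(0,1]$ such that the law $\mu_i$ of each $s_i$ satisfies
$$\mu_i\{s:\operatorname{dist}(s,\ell)\le w\}\le\kappa w^\alpha\quad\text{for all lines }\ell\text{ and all }w>0. \tag{6}$$

Uniform deployment on a region of positive area satisfies (6) with $\alpha=1$. Uniform deployment on a circular arc satisfies it with $\alpha=1/2$.

Sensor $i$ is *active* if some component of $g_i$ has oscillation at least $1$ on $\mathcal T_0$. Let $\sigma_i$ be the probability of this event.

**Remark 1.** Activity fixes the unit of the signals and excludes silent sensors. If a component of $F$ varies by $1$ on $\mathcal T_0$, then some sensor is active. Suppose that identically distributed sensors use one encoder for all network sizes, as in [1], and that three of them produce such a variation with probability at least $1/2$. Then $\sigma_i\ge1/6$ for every $n$.

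Let the target visit a fixed countable dense set $\mathcal P\subset\mathcal T$. A *$b$-bit view* is any random family $Y=(Y_p)_{p\in\mathcal P}$ such that, almost surely,
$$|Y_p-F(p)|_\infty\le2^{-b}\quad\text{for all }p\in\mathcal P.$$
The errors may depend arbitrarily on the positions and keys. The *leakage* at precision $b$ is
$$\Lambda(b)=\inf_Y I(S;Y),$$
where the infimum is over all $b$-bit views. The observer knows the encoders and the distributions, does not know the keys, and has unlimited computing power.

**Remark 2.** After the settling time, every node in [1] holds $F(p(t))$ exactly. Zero-sum masks and encrypted links do not change this average. The lower bounds below therefore apply to every consensus protocol that delivers it to the stated precision.

## IV. Leakage Bounds

### A. Sums of Fans

Fix a fan $g$ with center $s$. For a form $Q$ of degree $k\ge2$, define
$$\Delta(Q)=\min_{\deg H\le k-2}[Qg'-H],$$
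where $H$ ranges over polynomials in $x$. This is a seminorm on forms of degree $k$. By (1), every form $U$ satisfies
$$\Delta(UQ)\le2|U|_1\Delta(Q). \tag{7}$$

**Lemma 1.** Let $A=(a_1,\dots,a_k)\in\Omega^k$ with $k\ge2$, and let $e$ be the sum of $g$ and $k$ fans centered at $a_1,\dots,a_k$. Then $\Delta(Q_A)\le C^k\|e\|$.

**Proof:** Both sides are continuous under uniform convergence, so we may assume that the fans are smooth. Let $E_a=(p-a)\cdot\nabla$ and
$$\mathcal D=(E_{a_k}+k-1)\cdots(E_{a_2}+1)E_{a_1}.$$
If $y$ is positively homogeneous of degree $-j$ about a point $z$, then $(E_a+j)y=(z-a)\cdot\nabla y$, which is homogeneous of degree $-j-1$. Hence $\mathcal D$ acts on a fan with center $z$ as $\prod_j((z-a_j)\cdot\nabla)$. In particular, it annihilates every fan centered at an entry of $A$.

For $w=s-a$ and $\lambda(x)=w_1-w_2x$, we have $w\cdot\nabla=r^{-1}\lambda\partial_x+w_2\partial_r$. Therefore
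$$w\cdot\nabla\big(r^{-j}y(x)\big)=r^{-j-1}(\lambda y'+j\lambda'y).$$
Leibniz's rule and induction on $k$ now give
$$r^k\mathcal De=r^k\mathcal Dg=(Q_Ag')^{(k-1)}. \tag{8}$$

The operator $r^k\mathcal D$ is the product $\mathcal D_{k-1}\cdots\mathcal D_0$, where, with $w=s-a_{j+1}$,
$$\mathcal D_j=r^{j+1}(E_{a_{j+1}}+j)r^{-j}=\partial_x\circ\lambda+\partial_r\circ(r^2+w_2r)-2r-jw_2 .$$
Moving all derivatives to the left, we obtain
$$r^k\mathcal D=\sum_{i+j\le k}\partial_x^i\partial_r^j\circ\gamma_{ij},\qquad \sum_{i,j}k^{i+j}|\gamma_{ij}|_1\le(Ck)^k,$$
with polynomials $\gamma_{ij}(x,r)$ of degree at most $2k$. Indeed, $\gamma\circ\partial=\partial\circ\gamma-(\partial\gamma)$ and $|\partial\gamma|_1\le2k|\gamma|_1$, so each factor appended on the right multiplies the weighted sum by at most $Ck$.

Let $\chi(r)$ be the multiple of $(1-16(r-d)^2)^k$ with integral one on $|r-d|\le1/4$. It vanishes to order $k$ at both ends, and $|\chi^{(j)}|\le C^kk^j$ for $j\le k$. Multiplying (8) by $\chi$ and integrating by parts in $r$ gives
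$$(Q_Ag')^{(k-1)}=\sum_{i=0}^ke_i^{(i)},\qquad e_i(x)=\sum_j(-1)^j\!\int\chi^{(j)}\gamma_{ij}\,e\,dr,$$
where $|e_i|\le C^kk^{k-i}\|e\|$.

Let $\tilde e_i$ be the $(k-i)$-fold integral of $e_i$ from $0$. Since $k^{k-i}/(k-i)!\le3^k$, we have $|\tilde e_i|\le C^k\|e\|$. The $(k-1)$th derivative of $Q_Ag'-\sum_i\tilde e_i'$ vanishes, so this function is a polynomial of degree at most $k-2$. ∎

The next lemma attaches to $g$ a single line through $s$. By (4), every regular way of nearly cancelling $g$ must use a center close to that line.

**Lemma 2.** There is a constant $C_1$ with the following property. Let $g$ have oscillation at least $1$ on $\mathcal T_0$, and let $0<\rho<1$. Let $\mathcal Q$ consist of all forms $Q=Q_AQ_B$ such that $A\in\Omega^{n-1}$ and $B\in\Omega^n$ are each $\rho$-regular at $s$, and
$$\Delta(Q)\le C_1^{-n}\rho^{10}.$$
Then some unit vector $v$ satisfies $|Q(v)|\le\rho^4$ for every $Q\in\mathcal Q$.

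**Proof:** Suppose not. Then $\mathcal Q$ is nonempty, and we fix $Q_AQ_B\in\mathcal Q$. For each entry $a$ of $A$ or $B$, choose $Q^a\in\mathcal Q$ with $|Q^a(v_a)|>\rho^4$. Every monomial $L$ of degree $k=2n-1$ can be written as
$$L=\frac{L(v_a)}{Q^a(v_a)}Q^a+\lambda_aW,\qquad |W|_1\le C^n\rho^{-4}. \tag{9}$$
This holds because $L$ minus the first term vanishes at $v_a$. Long division by $\lambda_a$, starting from its larger coefficient, increases $|\cdot|_1$ by a factor of at most $\sqrt2\,k$.

Factor any monomial $L$ of degree $N=6n-5$ as $L_1L_2L_3L_4$, with degrees $n-2$, $k$, $n-1$, $k$. Expand $L_1$ by (3), and in the term indexed by $a$ expand $L_2$ by (9). Treat $L_3L_4$ in the same way, using $B$. This gives
$$L_1L_2=UQ_A+\sum_{a\in A}U_aQ^a,\qquad L_3L_4=VQ_B+\sum_{a\in B}V_aQ^a,$$
where the forms $U,V,U_a,V_a$ have norm at most $C^n\rho^{-5}$. Consequently
$$L=UV\,Q_AQ_B+UQ_A\sum_{a\in B}V_aQ^a+L_3L_4\sum_{a\in A}U_aQ^a .$$
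Every term is a multiple of a member of $\mathcal Q$, so (7) gives $\Delta(L)\le\eta:=(C/C_1)^n$.

Apply this to $L=v_2^N$ and $L=v_1^N$. There are polynomials $H_1,H_2$ of degree at most $N-2$ with
$$[g'-H_1]\le\eta,\qquad [x^Ng'-H_2]\le\eta.$$
Then $[x^NH_1-H_2]\le3\eta$. Since $x^NH_1$ and $H_2$ have no monomial in common, (1) gives $|H_1|_1\le C^n\eta$. Thus $1/2\le[g']\le C^n\eta$, which is false for large $C_1$. ∎

**Lemma 3.** Let $A$ consist of at most $n$ independent points of $\Omega$ whose laws satisfy (6). Fix $s\in\Omega$, a unit vector $v$ and $0<\rho<1$. With probability at least $1-C^n\rho^{\alpha/2}$, the tuple $A$ is $\rho$-regular at $s$, $|Q_A(v)|\ge\rho$, and every entry of $A$ is farther than $4\rho$ from $s+\mathbb Rv$.

**Proof:** By (6), $\mathbb E\operatorname{dist}(a,\ell)^{-\alpha/2}\le1+\kappa$ for every line $\ell$. The same bound follows for $\mathbb E|a-s|^{-\alpha/2}$. Independence gives $\mathbb E|Q_A(v)|^{-\alpha/2}\le C^n$. Conditioning on $a$ in (2) gives $\mathbb E|Q_{A,a}(v_a)|^{-\alpha/2}\le C^n$. Markov's inequality, (6) and a union bound finish the proof. ∎

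### B. Disclosure Result

The following theorem shows that the observer can confine the active sensors to a set of small prior probability.

**Theorem 1.** Given Assumption 1, let $Y$ be any $b$-bit view for any encoders, and put $\varepsilon=C^n2^{-\alpha b/40}$. From $Y$ and independent randomness, the observer can construct a set $K\subset\Omega$ such that, for every $i$,
$$\mathbb E\,\mu_i(K)\le\varepsilon,\qquad \Pr\{\text{sensor }i\text{ is active and }s_i\notin K\}\le\varepsilon. \tag{10}$$
Moreover,
$$I(s_i;Y)\ge\frac{\sigma_i\alpha}{40}\,b-Cn. \tag{11}$$

**Proof:** Put $\rho=(C_2^n2^{-b})^{1/10}$, where $C_2$ is a large constant. We may assume $2Rn\rho\le1$, since otherwise $\varepsilon\ge1$ for large $C$ and the claims are trivial. Let $M=\lceil\rho^{-\alpha/4}\rceil$.

*Construction of $K$.* Let $X^0$ be the list of true positions and keys. The observer draws $X^1,\dots,X^M$ independently from the conditional law of $X^0$ given $Y$. The lists $X^0,\dots,X^M$ are exchangeable, and each has the prior law. Denote their layouts by $S^t$ and their averages by $F^t$. Since $\mathcal P$ is dense, $\|F^t-F\|\le2^{1-b}$ almost surely.

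Let $K$ consist of the points $s\in\Omega$ for which at least one of the following holds:

1. Some $S^t$ with $t\ge1$ is not $\rho$-regular at $s$.
2. The point $s$ is within $3\rho$ of $S^1$.
3. The point $s$ is within $8R^2n\rho$ of a line through distinct points $z\in S^1$ and $z'\in S^t$, for some $t\ge1$.

By Fubini's theorem, Lemma 3 and (6),
$$\mathbb E\,\mu_i(K)\le MC^n\rho^{\alpha/2}+n\kappa(3\rho)^\alpha+Mn^2\kappa(8R^2n\rho)^\alpha\le C^n\rho^{\alpha/4}.$$
This is the first inequality in (10).

*Exceptional samples.* Call $t\in\{0,\dots,M\}$ exceptional if some point, its witness, is within $\rho$ of every $S^{t'}$ with $t'\ne t$ but farther than $3\rho$ from $S^t$.

At most $n+1$ indices are exceptional. Otherwise, set one exceptional index $t_0$ aside. The witnesses of $n+1$ others are all within $\rho$ of the $n$ entries of $S^{t_0}$. Two of these witnesses, say $z$ for $t$ and $z'$ for $t'$, are then within $2\rho$ of each other. Since $z'$ is within $\rho$ of $S^t$, the point $z$ is within $3\rho$ of $S^t$, a contradiction.

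By exchangeability, index $0$ is exceptional with probability at most $(n+1)/(M+1)$.

*Coverage.* Condition on a value of $(s_i,\omega_i)$ for which sensor $i$ is active. Put $s=s_i$, and let $g$ be a component of $g_i$ with oscillation at least $1$ on $\mathcal T_0$. Take $v$ from Lemma 2 and put $\ell=s+\mathbb Rv$.

The tuple $A$ of the other true positions is independent of $(s_i,\omega_i)$. It therefore has the three properties in Lemma 3, except with probability $C^n\rho^{\alpha/2}$. Suppose that it has them, that index $0$ is not exceptional, and that $s\notin K$. We derive a contradiction.

For $t\ge1$, one component of $n(F-F^t)$ is the sum of $g$ and fans centered at the entries of $A$ and $S^t$. For large $C_2$, Lemma 1 gives
$$\Delta(Q_AQ_{S^t})\le C^n2^{-b}\le C_1^{-n}\rho^{10}.$$
Both tuples are $\rho$-regular at $s$, so Lemma 2 gives $|Q_A(v)Q_{S^t}(v)|\le\rho^4$. Hence $|Q_{S^t}(v)|\le\rho^3$. By (4), some $z_t\in S^t$ is within $w=2Rn\rho^2\le\rho$ of $\ell$.

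If $|z_t-z_1|>\rho$ for some $t$, the distance from $s$ to the line $z_1z_t$ is
$$\frac{|\det(z_1-s,\,z_t-s)|}{|z_t-z_1|}\le\frac{4Rw}{\rho}=8R^2n\rho,$$
contrary to $s\notin K$. Thus $z_1$ is within $\rho$ of every $S^t$ with $t\ge1$.

Since index $0$ is not exceptional, some true sensor is within $3\rho$ of $z_1$, and so within $4\rho$ of $\ell$. It cannot belong to $A$, so it is $s$. This again contradicts $s\notin K$. The second probability in (10) is therefore at most
$$C^n\rho^{\alpha/2}+\frac{n+1}{M+1}\le\varepsilon.$$

*Information.* We may assume $\varepsilon<1$. Put $Z=(X^1,\dots,X^M)$. The event $\{s_i\in K\}$ has probability at least $\sigma_i-\varepsilon$ under the joint law of $(s_i,Z)$, and at most $\varepsilon$ under the product of the marginals. The data-processing inequality gives
$$I(s_i;Y)\ge I(s_i;Z)\ge(\sigma_i-\varepsilon)\log\frac1\varepsilon-1\ge\sigma_i\log\frac1\varepsilon-2,$$
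which implies (11). ∎

### C. Total Leakage

Without keys, the order of the total leakage can also be determined when $n$ exceeds $b$.

**Theorem 2.**

(i) Given Assumption 1, suppose that the encoders use no keys and that $\sigma_i\ge\sigma>0$ for all $i$. There are $c,b_0>0$, depending also on $\sigma$, such that
$$\Lambda(b)\ge c\,b\min\{n,b\}\qquad\text{for }b\ge b_0\text{ and }2\le n\le2^{b/2}.$$

(ii) The encoder (5), scaled by a constant so that every sensor is active, satisfies $\Lambda(b)\le C\,b\min\{n,b\}$ for all $n$, all $b\ge1$ and every law on $\Omega^n$.

**Proof:** (i) Let $2\le k\le n$, and condition on $S'=(s_{k+1},\dots,s_n)$. The signals of these sensors are then known, so $(nY-\sum_{j>k}g_j)/k$ is a $(b/2)$-bit view for the first $k$ sensors. Independence and (11) give
$$I(S;Y)\ge\sum_{i=1}^kI(s_i;Y\mid S')\ge k\Big(\frac{\sigma\alpha b}{80}-Ck\Big).$$
Take $k=\min\{n,\lfloor\sigma\alpha b/(160C)\rfloor\}$, which is at least $2$ for large $b_0$.

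(ii) Each bearing varies by at least $1/(2R)$ on $\mathcal T_0$, so a scaling of order $R$ makes every sensor active. Rounding the positions to a $2^{-b}/C$-net of $\Omega$ gives a $b$-bit view with entropy at most $2n(b+C)$.

For the other bound we use the standard truncation argument for analytic functions [13]. Since $h_ih_i^\top s_i=h_ih_i^\top p$, the average $F(p)$ is a real-affine function of $\frac1n\sum_i\exp(2\mathrm i\theta_i)$, with bounded coefficients that depend only on $p$ and the scaling. In complex notation,
$$\frac1n\sum_i\exp(2\mathrm i\theta_i)=\frac1n\sum_i\frac{s_i-p}{\bar s_i-\bar p}=\sum_{j\ge0}(A_j-pB_j)\bar p^{\,j},$$
where $A_j=\frac1n\sum_is_i\bar s_i^{-j-1}$ and $B_j=\frac1n\sum_i\bar s_i^{-j-1}$ have modulus at most $2^{-j}$. Keep $b+C$ terms and round each coefficient to within $2^{-b}/(Cb)$. The result is a $b$-bit view with entropy at most $Cb^2$. ∎

**Remark 3.** For the last view, independence gives $\frac1n\sum_iI(s_i;Y)\le Cb^2/n$. A loss of order $b$ bits at every sensor can thus be guaranteed only when $b$ is at least of order $n$, which matches the threshold in Theorem 1. Part (ii) bounds the information present at resolution $2^{-b}$. It does not provide a protocol that restricts an observer to that resolution.

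The next result replaces the sweep by a few waypoints. A *reading* is the value of one component of $F$ at one target position.

**Theorem 3.** Let $\Gamma\subset\Omega$ be compact and path-connected, and let it carry a probability law satisfying (6). Suppose that all sensors use one keyless encoder, continuous in $(s,u)$ and active at every $s\in\Gamma$. For each $1\le k\le n$ there are $k$ readings that, despite errors up to $2^{-b}$, distinguish at least $2^{kb-Ck^2}$ layouts in $\Gamma^n$. Here $C$ also depends on a bound for the encoder.

**Proof:** Write $g_s$ for the signal of a sensor at $s$, and put $\eta=2^{-C_3k}$ with $C_3$ large. We first claim that no function space $V$ of dimension at most $k$ is within $\eta$ of every $g_s$, $s\in\Gamma$.

Otherwise, draw $n'=\lceil80k/\alpha\rceil$ sensors independently from the given law. Their average is within $\eta$ of a ball of bounded radius in $V$. Rounding to an $\eta$-net of that ball gives a $b'$-bit view, with $b'=C_3k-1$, whose entropy is at most $k(b'+C)$. Summing (11) over the $n'$ sensors shows that this view carries at least $2kb'-Ck^2$ bits. These bounds conflict for large $C_3$.

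We now choose readings greedily, as in empirical interpolation [14]. Fix $a_0\in\Gamma$. At step $j=1,\dots,k$, choose $a_j\in\Gamma$ such that $g_{a_j}$ is farther than $\eta$ from the span of $g_{a_0},\dots,g_{a_{j-1}}$, and put $y_j=g_{a_j}-g_{a_0}$. Subtract from $y_j$ the combination of $y_1,\dots,y_{j-1}$ that agrees with it under the earlier evaluations $\psi_1,\dots,\psi_{j-1}$. The remainder has norm greater than $\eta$. Let $\psi_j$ be evaluation at a point and component where that norm is attained. Gaussian elimination gives $|\det(\psi_l(y_j))|\ge\eta^k$.

Join $a_0$ to each $a_j$ by a path in $\Gamma$. Put $\lfloor n/k\rfloor$ sensors at parameter $t_j\in[0,1]$ on path $j$, and leave the others at $a_0$. The vector of readings is a constant plus $\sum_jz_j(t_j)$, where $z_j$ is a continuous curve from $0$ to
$$w_j=\frac{\lfloor n/k\rfloor}{n}\big(\psi_l(y_j)\big)_{l=1}^k .$$
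This sum induces a map from $\mathbb R^k/\mathbb Z^k$ to $\mathbb R^k/\sum_j\mathbb Zw_j$. The map is homotopic to the isomorphism $t\mapsto\sum_jt_jw_j$, so it has nonzero degree and is onto; compare [15].

The set of reading vectors therefore has volume at least $|\det(w_1,\dots,w_k)|\ge(\eta/2k)^k$. A maximal subset with pairwise sup-distances greater than $2^{1-b}$ has at least $(\eta/2k)^k2^{k(b-2)}\ge2^{kb-Ck^2}$ elements. The separation is strict, so coincident sensors may be moved slightly apart. ∎

### D. Collinear Arrays

Condition (6) cannot be omitted. Let $\Gamma\subset\Omega$ be a known segment whose line misses $\mathcal T$. After a rotation, the sensors are at $s_i=(a_i,-d)$ with $d>1$.

**Theorem 4.** On $\Gamma$, use the encoder
$$f=(\xi,\ \xi^2,\ a,\ a\xi),\qquad \xi=\cot\theta. \tag{12}$$
Its average determines $p\in\mathcal T$ whenever the sensors do not all coincide. The function $F$ depends on the layout only through $\frac1n\sum a_i$ and $\frac1n\sum a_i^2$. Hence $\Lambda(b)\le2b+O(1)$ for $b\ge1$, uniformly in $n$.

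Conversely, take any common continuous keyless encoder on $\Gamma$ for which $F$ is injective on $\mathcal T$ for some layout. Two of its readings distinguish at least $c\,2^{2b}$ layouts despite errors up to $2^{-b}$, where $c>0$ depends on the encoder and $\Gamma$.

**Proof:** We have $a_i=p_1-(p_2+d)\xi_i$. In terms of network means, variances and covariances,
$$p_2+d=-\frac{\operatorname{cov}(a,\xi)}{\operatorname{var}\xi},\qquad p_1=\operatorname{mean}a+(p_2+d)\operatorname{mean}\xi.$$
All these quantities are available from the average of (12), and $\operatorname{var}\xi>0$ unless all $a_i$ agree.

For fixed $p$, every entry of (12) is a polynomial of degree at most two in $a$, with coefficients bounded on $\mathcal T$. Thus $F$ depends only on the two stated moments. Rounding them gives the bound on $\Lambda(b)$.

For the converse, suppose that the signals $g_s$, $s\in\Gamma$, lie on one affine line in function space. By the intermediate value theorem, every average then equals some $g_s$. Such a function is constant along rays and is not injective. Hence two differences of signals are linearly independent, and the last three paragraphs of the proof of Theorem 3 apply with $k=2$ and some $\eta>0$. ∎

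**Remark 4.** The signals (12) have bounded derivatives along continuously differentiable trajectories of bounded speed in $\mathcal T$. The filter of [1], applied to these four channels with a sufficient gain on a connected undirected graph, therefore gives exact finite-time tracking.

## V. Numerical Examples

Both examples are exact calculations.

First, place three sensors on the line $p_2=-2$, with abscissas either $(-3,1,2)$ or $(-2,-1,3)$. Both layouts have mean $0$ and second moment $14/3$. Under (12), both give
$$F(p)=\Big(\frac{p_1}{y},\ \frac{p_1^2+14/3}{y^2},\ 0,\ -\frac{14}{3y}\Big),\qquad y=p_2+2,$$
so their averages agree along every trajectory. Under (5), with the target at the origin, the off-diagonal entry of $h_ih_i^\top$ is $2a_i/(4+a_i^2)$. Its average is $19/130$ for the first layout and $-19/130$ for the second, so one reading separates them.

Second, let both coordinates of every sensor $s_i=(a_i,a_i')$ be at most $-2$, and take a large multiple of the scalar signal
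$$g_i(p)=\log\cot\theta_i=\log(p_1-a_i)-\log(p_2-a_i').$$
Every sensor is active, yet the average is unchanged by all $n!$ ways of pairing the first coordinates with the second. Under the hypotheses of Theorem 1, confinement to a small set therefore cannot be strengthened to unique recovery of the layout.

## VI. Conclusion

For independent sensors that are not concentrated near lines, and a target that sweeps a disc away from them, no fixed encoding continuous in the bearing hides the active sensors once the precision exceeds a constant multiple of $n$ bits. For active sensors without keys, the signals of [1] already have the least possible order of leakage when $b$ is large and $n\le2^{b/2}$. Known collinear arrays can do much better.

We have not optimized the constants or given an efficient attack. The bounds do not cover encoders driven by the current target estimate, keys that change with time or are shared among sensors (other than zero-sum masks), or cryptographic protocols that never reveal the average. The order of the total leakage with secret keys and $n\gg b$ remains open.
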